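# Small-Noise Degree Thresholds for Sum-of-Squares Control of Linearly Solvable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linearly solvable system with noise level $\lambda$, a polynomial subsolution $\Psi$ of the linear Hamilton-Jacobi-Bellman equation yields a Lyapunov function and cost bound $-\lambda\log\Psi$. This paper determines how large the degree must be when the noise is small. Consider a polynomial system with nondegenerate noise and positive state cost, steered to a target without leaving a smooth, compact, connected domain. It is shown that the least feasible degree is asymptotic to $\kappa_1/\lambda$, for a constant $\kappa_1$ given by an extremal problem. The continuous limits of the cost bounds at degree $(\kappa+o(1))/\lambda$ are exactly the nonnegative state-constrained supersolutions of the deterministic equation whose negatives extend plurisubharmonically with growth $\kappa\log|z|$. Requiring sum of squares certificates changes neither statement. For a scalar linear-quadratic problem on $[0,1]$ with deterministic value $V_0$, feasibility begins asymptotically at degree $\frac13V_0(1)/\lambda$, and optimal cost bounds begin at $\frac38V_0(1)/\lambda$. For a linear-quadratic problem with positive definite state cost between two level sets of the Riccati form, in any dimension and possibly underactuated, both thresholds are $\max V_0/\lambda$.

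## I. INTRODUCTION

The joint search for a Lyapunov function and a feedback law is generally nonconvex. Linearly solvable systems are an exception. Their noise covariance is matched to the control penalty by a constant $\lambda$, and the substitution $V=-\lambda\log\Psi$ makes the Hamilton-Jacobi-Bellman (HJB) equation linear [1], [2]. Leong, Horowitz and Burdick [3], [4] used sum of squares (SOS) programming to find polynomial subsolutions $\Psi$, and obtained from them controllers with guaranteed cost. They noted that the program can be infeasible at low degree, but gave no estimate of the degree required.

The linearization is available only because of the noise. This raises a question: *what degree does it require as the noise vanishes, and which Lyapunov functions are within reach of a given degree?*

Existing degree estimates concern a different regime. Convergence rates for SOS relaxations of optimal control [5] keep the problem fixed. The recently announced optimal effective Positivstellensätze [6] treat a fixed polynomial with a small positivity margin. Here the polynomials change with $\lambda$, and their values span a ratio exponential in $1/\lambda$. The closest earlier observation appears to be that of Fantuzzi et al. [7], who showed that SOS bounds of fixed degree on stationary expectations can lose sharpness as the noise vanishes. They responded by changing the ansatz.

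This paper identifies the limit of the hierarchy in the regime $\lambda d\to\kappa$, where $d$ is the degree. For nondegenerate noise, positive state cost and a smooth connected domain, the limit is the deterministic HJB inequality together with a constraint from pluripotential theory. The result holds in every dimension. It gives sharp thresholds for feasibility and for optimality of the cost bound, and these can differ. It also shows that SOS certificates cost nothing to leading order.

The proofs use weighted potential theory [8], the relaxed limits of Barles and Perthame [9], Soner's constrained viscosity solutions [10], and the max-plus idea of approximating by a finite maximum of smooth functions [11].

Section II collects background, and Section III defines the hierarchy and its limit problem. Section IV proves the limit theorem. Section V computes the thresholds for scalar and linear-quadratic systems, and Section VI concludes.

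## II. BACKGROUND

### A. Notation

Throughout, $\Omega=\{g_0\ge0,\ g_1\ge0\}\subset\mathbb R^n$ is compact, with $g_0,g_1$ polynomials. The sets $\Gamma_i=\Omega\cap\{g_i=0\}$ are nonempty and disjoint, and $\nabla g_i\neq0$ on $\Gamma_i$. We call $\Gamma_0$ the *target* and $\Gamma_1$ the *wall*.

| Notation | Definition |
|---|---|
| $\Omega_\rho$ | Real points at distance at most $\rho$ from $\Omega$ |
| $P_d(\Omega)$ | Sums $s_0+s_1g_0+s_2g_1+s_3g_0g_1$ with each $s_i$ SOS and each term of degree at most $d$ |
| $D^+w(x)$ | Vectors $p$ with $w(y)\le w(x)+p\cdot(y-x)+o(\lvert y-x\rvert)$ for $y\in\Omega$; empty if $w(x)=-\infty$ |

### B. Linear HJB Equation

Let $f$, $G$ and $q$ be polynomial, with $q\ge0$ on $\Omega$. Let $R\succ0$ and $a=GR^{-1}G^T$. The system
$$dx=(f+Gu)\,dt+\sqrt\lambda\,GR^{-1/2}d\omega$$
is to be steered to the target, avoiding the wall, with running cost $q+\frac12u^TRu$. Only $\lambda$ will vary. Define
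$$\mathcal A_\lambda\Psi=\tfrac{\lambda^2}{2}\operatorname{Tr}(a\nabla^2\Psi)+\lambda f\cdot\nabla\Psi-q\Psi,\qquad H(x,p)=\tfrac12p^Tap+f\cdot p-q .$$
The linear HJB equation is $\mathcal A_\lambda\Psi=0$, and the deterministic HJB equation is $H(x,-\nabla V)=0$. They are related by
$$e^{-w/\lambda}\mathcal A_\lambda e^{w/\lambda}=H(x,\nabla w)+\tfrac\lambda2\operatorname{Tr}(a\nabla^2w).\tag{1}$$
Suppose $\mathcal A_\lambda\Psi\ge0$ and $\Psi>0$. Under $u=-R^{-1}G^T\nabla V$, the function $V=-\lambda\log\Psi$ then has drift at most $-q-\frac12u^TRu$. This gives the Lyapunov property and cost bound of [3].

### C. Sum of Squares Programming

**Theorem 1** (Schmüdgen [12]). *A polynomial that is positive on $\Omega$ belongs to $P_d(\Omega)$ for some $d$.*

No estimate of this $d$ will be needed.

### D. Plurisubharmonic Functions

**Definition 2.** The Lelong class $\mathcal L_\kappa$ consists of the plurisubharmonic (psh) functions $w\not\equiv-\infty$ on $\mathbb C^n$ for which $w(z)-\kappa\log(1+|z|)$ is bounded above.

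A nonzero polynomial of degree $d$ has $\lambda\log|\Psi|\in\mathcal L_{\lambda d}$. The maximum of a compact, jointly upper semicontinuous family of psh functions is psh. Three further standard facts are used; see [13] and [8, App. B].

**(P1)** The value of a psh function at an endpoint of a segment is its upper limit along the segment. Moreover, if $E$ is pluripolar and $x\in\Omega$, then $w(x)$ is the upper limit of $w$ at $x$ along $\operatorname{int}\Omega\setminus E$.

For the second statement, $E\cap\mathbb R^n$ is Lebesgue null, so some segment from $x$ into $\operatorname{int}\Omega$ lies on a complex line that meets $E$ in a polar set. Deleting a polar set does not affect the first statement.

**(P2)** Let $w_k\in\mathcal L_{\alpha_k}$, with $\limsup\alpha_k\le\kappa$ and $\max_\Omega w_k$ bounded. Then the upper semicontinuous regularization $w$ of $\limsup w_k$ lies in $\mathcal L_\kappa$. It equals $\limsup w_k$ outside a pluripolar set, and $\limsup w_k(z_k)\le w(z)$ whenever $z_k\to z$.

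**(P3)** (Siciak) Let $Q$ be continuous on a nonpluripolar compact set $K$. The supremum of all $v\in\mathcal L_1$ with $v\le Q$ on $K$ is unchanged if $v$ is restricted to functions $m^{-1}\log|p|$, where $p$ is a polynomial of degree at most $m$.

Consequently, if $v\in\mathcal L_\kappa$ is finite and continuous on $\Omega_\rho$, it is a uniform limit there of functions
$$\beta\log W,\qquad \beta>0,\quad W\text{ SOS},\quad W>0\text{ on }\Omega_\rho,\quad\beta\deg W\le\kappa.\tag{2}$$
Indeed, apply (P3) to $Q=v/\kappa$ and select finitely many $p_i$ by compactness. Raise them to powers so that they share a large $m$, and take $W=\sum|p_i|^2$ and $\beta=\kappa/2m$.

## III. THE HIERARCHY AND ITS LIMIT PROBLEM

### A. Hierarchy of SOS Programs

**Definition 3.** A nonzero polynomial $\Psi$ is *admissible* if
$$\mathcal A_\lambda\Psi\ge0\ \text{ and }\ 0\le\Psi\le1\ \text{ on }\Omega,\qquad\Psi=0\ \text{ on }\Gamma_1 .$$
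It is *certified at level $d$* if, in addition, $g_1$ divides $\Psi$ and $\Psi,\,1-\Psi,\,\mathcal A_\lambda\Psi\in P_d(\Omega)$.

Let $\mathcal F_{\lambda,d}$ denote either the admissible polynomials of degree at most $d$, or those certified at level $d$. All theorems below hold for both choices. Put
$$d_{\min}(\lambda)=\inf\{d:\mathcal F_{\lambda,d}\ne\emptyset\},\qquad V_{\lambda,d}(x)=\inf_{\Psi\in\mathcal F_{\lambda,d}}-\lambda\log\Psi(x).$$

**Remark 4.** This is the subsolution part of the program in [3], with infinite exterior penalty. The normalization and monotonicity constraints about the origin are replaced by a target boundary. Some such change is necessary when $a\succ0$, because the strong maximum principle forbids an interior maximum at the origin. The example of [3] likewise makes the origin a boundary point. In that scalar setting the two programs are feasible at exactly the same degrees (Section V-A).

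### B. The Limit Problem

**Definition 5.** The *margin* of an upper semicontinuous function $w$ on $\Omega$ is
$$\mu(w)=\inf\{H(x,p):x\in\Omega\setminus\Gamma_0,\ p\in D^+w(x)\}.$$
Let $\mathcal W_\kappa=\{w\in\mathcal L_\kappa:\ w\le0\text{ on }\Omega,\ \mu(w)\ge0\}$.

The condition $\mu(w)\ge0$ says that $-w$ is a viscosity supersolution of the deterministic HJB equation, up to and including the wall.

Let $V_0$ be the infimal cost of reaching $\Gamma_0$ within $\Omega$ when $\lambda=0$. With $\inf\emptyset=\infty$, define
$$V^{\kappa}=\inf_{w\in\mathcal W_\kappa}(-w),\qquad\kappa_1=\inf\{\kappa:\mathcal W_\kappa\ne\emptyset\},$$
$$\kappa_2=\inf\{\kappa:-V_0\text{ extends to a member of }\mathcal L_\kappa\}.$$

**Assumption 6.** The domain $\Omega$ is connected, and $a\succ0$ and $q>0$ on $\Omega$.

This assumption applies only where it is invoked. Under it, any path can be followed at a cost bounded by a constant times its length, so $V_0$ is finite and continuous.

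Also $\mu(-V_0)\ge0$, by the usual argument [10]. If $p\in D^+(-V_0)(x)$ and $H(x,p)<0$, then a path near $x$ from $x$ to $y$ costs at least $p\cdot(y-x)+c|y-x|$ for some $c>0$. For $x\notin\Gamma_0$, this contradicts dynamic programming on a small sphere about $x$.

## IV. ANALYSIS

We first show that limits of admissible polynomials lie in $\mathcal W_\kappa$. The converse has two parts: strict members of the Lelong class are realized by certified polynomials, and members with positive margin are approximated by strict ones.

### A. Limits of Admissible Polynomials

**Proposition 7.** *Let $\Psi_k$ be admissible at $\lambda_k\to0$, with $\limsup\lambda_k\deg\Psi_k\le\kappa$. Put $w_k=\lambda_k\log|\Psi_k|$, and suppose $\max_\Omega w_k$ is bounded. Then the limit $w$ in (P2) belongs to $\mathcal W_\kappa$.*

*Proof.* By (P1) and (P2), $w\le0$ on $\Omega$. They also show that each $x\in\Omega$ is, along a subsequence, a limit of points $y_k\in\Omega$ with $w_k(y_k)\to w(x)$.

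As usual, it suffices to prove $H(x,\nabla\varphi(x))\ge0$ when $\varphi$ is smooth and $w-\varphi$ has a finite strict local maximum, relative to $\Omega$, at $x\notin\Gamma_0$. Along the subsequence, $w_k-\varphi$ has local maxima $x_k\to x$ with finite values. Since $w_k=-\infty$ on the wall, the $x_k$ are eventually interior. By (1),
$$0\le H(x_k,\nabla\varphi(x_k))+\tfrac{\lambda_k}2\operatorname{Tr}(a\nabla^2\varphi)(x_k).$$
Let $k\to\infty$. ∎

### B. Certificates for Sums of High Powers

The next result supplies certificates whose degree exceeds $mN$ by only a constant. The auxiliary large exponent in its proof is in the spirit of constructive proofs of Theorem 1, such as [14].

**Proposition 8.** *Let $W_1,\dots,W_J$ be SOS polynomials of degree at most $m$, positive on $\Omega$. Let $\sigma_j$ be polynomials of degree at most $D$, with $\sigma_j(x)>0$ whenever $x\in\Omega$ and $W_j(x)=\max_iW_i(x)$. Then there is a $C$ such that*
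$$\sum_j\tilde\sigma_jW_j^N\in P_{mN+C}(\Omega)$$
*for all $N\ge C$ and all $\tilde\sigma_j$ of degree at most $D$ whose coefficients are within $1/C$ of those of $\sigma_j$.*

*Proof.* Consider
$$s_j=\sigma_j+\sum_it_{ij}W_i^k(W_i-W_j).$$
First take $t_{ij}=(W_iW_j)^{-k/2}$. With $r=W_i/W_j$, the $i$-th summand is $W_jr^{k/2}(r-1)$, which is at least $-2W_j/k$.

Choose $c>0$ such that $\sigma_j>c$ wherever $W_j$ is maximal. On the compact set $\Omega\cap\{\sigma_j\le c\}$, the ratio $\max_iW_i/W_j$ is bounded away from $1$. The largest summand therefore tends to infinity there, uniformly as $k\to\infty$. Hence, for a large $k$, all $s_j$ are positive on $\Omega$. This persists when $t_{ij}=t_{ji}$ is replaced by the square of a good polynomial approximation to $(W_iW_j)^{-k/4}$.

Define $\tilde s_j$ from $\tilde\sigma_j$ in the same way. In a fixed finite-dimensional space of polynomials, $s_j$ is interior to a simplex whose vertices are positive on $\Omega$. Applying Theorem 1 to the vertices gives $\tilde s_j\in P_{C'}(\Omega)$, with a single $C'$, for all $\tilde\sigma_j$ near $\sigma_j$.

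For $N>k$, pairing the indices gives
$$\sum_j\tilde\sigma_jW_j^N=\sum_j\tilde s_jW_j^N+\sum_{i<j}t_{ij}(W_iW_j)^k(W_i-W_j)^2\sum_{l=0}^{N-k-1}W_i^lW_j^{N-k-1-l}.$$
Every term on the right lies in $P_{mN+C}(\Omega)$ for a suitable $C$. ∎

**Definition 9.** A pair $(x,p)\in\Omega\times\mathbb R^n$ is *good* if $H(x,p)>0$ and, when $x\in\Gamma_1$, also $(f(x)+a(x)p)\cdot\nabla g_1(x)>0$. A function $v$ is *strict* if it is negative on $\Omega$ and, for some $\rho>0$:

- $v$ is finite and continuous on $\Omega_\rho$;
- $(x,p)$ is good whenever $x\in\Omega$, $|y|<\rho$, and $p$ is an ordinary supergradient of $v$ at $x+y$.

The good pairs form a relatively open set. The wall condition says that the closed-loop drift points inward.

**Proposition 10.** *Let $v\in\mathcal L_\kappa$ be strict and let $\eta>0$. For all small $\lambda$ there is a polynomial $\Psi_\lambda=g_1S_\lambda$, certified at level $\kappa/\lambda+O(1)$, with $|\lambda\log S_\lambda-v|\le\eta$ on $\Omega$. If $v$ is only assumed strict, the same holds for some finite $\kappa$.*

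*Proof.* We may assume $v+\eta<0$ on $\Omega$. Choose $\delta>0$ so that, for every $x\in\Omega$, the maximum of
$$v(x+y)-|y|^2/2\delta,\qquad|y|\le\rho,$$
is within $\eta/2$ of $v(x)$ and is attained only at interior points. At a maximizer, $y/\delta$ is a supergradient of $v$, so $(x,y/\delta)$ is good.

We make two approximations. Each preserves goodness, because limits of maximizers are maximizers and the good set is open.

First replace $v$ by a close approximant $\tilde v=\beta\log W$ as in (2). For the last assertion, use the Weierstrass theorem instead. The maximizers remain interior, so $(x,\nabla\tilde v(x+y))=(x,y/\delta)$ is good.

Next replace the ball by a sufficiently fine finite subset $\{y_j\}$, and put
$$W_j(x)=e^{-|y_j|^2/2\delta\beta}\,W(x+y_j),\qquad v_j=\beta\log W_j .$$
Then $|\max_jv_j-v|<\eta$ on $\Omega$, and $(x,\nabla v_j(x))$ is good wherever $W_j$ is maximal.

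Take $N=\lfloor\beta/\lambda\rfloor$ and $S_\lambda=\sum_jW_j^N$. The product rule gives
$$\mathcal A_\lambda(g_1S_\lambda)=\sum_j(g_1\sigma_j^\lambda+\lambda\tau_j^\lambda)W_j^{N-2}.$$
Here $\sigma_j^\lambda$ and $\tau_j^\lambda$ are polynomials of bounded degree, which converge as $\lambda\to0$ to
$$\sigma_j=W_j^2H(x,\nabla v_j),\qquad\tau_j=W_j^2(f+a\nabla v_j)\cdot\nabla g_1 .$$
On the set where $W_j$ is maximal, $\sigma_j>0$ everywhere and $\tau_j>0$ at wall points. Thus $\tau_j+Mg_1\sigma_j>0$ on this set for some large $M$. Write
$$\mathcal A_\lambda\Psi_\lambda=(1-\lambda M)g_1\sum_j\sigma_j^\lambda W_j^{N-2}+\lambda\sum_j(\tau_j^\lambda+Mg_1\sigma_j^\lambda)W_j^{N-2}.$$
Proposition 8 certifies both sums at level $N\deg W+O(1)\le\kappa/\lambda+O(1)$.

It also certifies $1-\Psi_\lambda=1^N-\sum_jg_1W_j^N$, since every $W_j<1$ on $\Omega$. Finally, $S_\lambda$ is SOS. ∎

### C. Approximation by Strict Functions

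Members of $\mathcal W_\kappa$ may be discontinuous or have poles, and they satisfy the wall condition only weakly. These defects can be removed with an arbitrarily small increase of $\kappa$.

**Proposition 11.** *Suppose $a\succ0$ on $\Omega$. Let $w\in\mathcal L_\kappa$ have $\mu(w)>0$, and let $w<\bar w\le0$ on $\Omega$ with $\bar w$ continuous. Let $\kappa'>\kappa$, let $\eta>0$, and let $K\subset\Omega\setminus\Gamma_1$ be compact. Then there is a strict $v\in\mathcal L_{\kappa'}$ with $v<\bar w$ on $\Omega$ and $v\ge w-\eta$ on $K$.*

*If $w\in\mathcal L_\kappa$ is replaced by $w\in C(\Omega)$, the conclusion holds without the membership $v\in\mathcal L_{\kappa'}$.*

*Proof.* Put $g=g_0g_1$, so that $\nabla g$ points strictly inward on $\partial\Omega$. Since $a\succ0$, the sublevel sets of $H$ in $\Omega\times\mathbb R^n$ are compact. A $C^1$-small change of variables, or a small shift of $p$, therefore weakens a lower bound on $H$ only slightly.

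*A gluing device.* Let $\varphi\in\mathcal L_\alpha$ be bounded below on $\Omega$, and let $\alpha'>\alpha$. Choose $M$ so that
$$\ell_0=\alpha'\log(1+|z|)-M<\inf_\Omega\varphi\quad\text{on }\Omega_1 .$$
Choose a complex ball $\mathbb B\supset\Omega_1$ so large that $\ell_0(z)>\varphi(z')$ whenever $z\in\partial\mathbb B$ and $|z'-z|\le1$.

Let $\tilde\varphi=\max_e(\varphi\circ T_e-c_e)$, over a compact continuous family with $c_e\ge0$, $T_e$ holomorphic, and $|T_ez-z|\le1$ near $\overline{\mathbb B}$. The function equal to $\max(\tilde\varphi,\ell_0)$ in $\mathbb B$ and to $\ell_0$ outside belongs to $\mathcal L_{\alpha'}$. It agrees with $\tilde\varphi$ at all points of $\Omega_1$ where $\tilde\varphi\ge\inf_\Omega\varphi$. We apply this three times, with increments $\alpha'-\alpha$ as small as desired.

*Step 1: continuity.* Fix $0<r<\min_{\partial\Omega}|\nabla g|$. For a psh function $\varphi\not\equiv-\infty$, define
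$$\mathcal R\varphi(x)=\max\{\varphi(x+s\nabla g(x)+y)-Ls:\ 0\le s\le\rho,\ y\in\mathbb R^n,\ |y|\le rs\}.$$
For small $\rho$, these maps send $\Omega$ into itself.

The function $\mathcal R\varphi$ is psh. It is finite on $\Omega$ because real balls are not pluripolar. By (P1), the maximum equals the supremum over interior parameters $(s,y)$. For such parameters a small change of $x$ can be absorbed in $y$. Hence $\mathcal R\varphi$ is also lower semicontinuous on $\Omega$, and so continuous.

Suppose $x\in\Omega$ and $\mathcal R\varphi(x)>\varphi(x)$, so that a maximizer has $s>0$. Put $Y=\nabla g+y/s$, and define $x(t)$ by
$$x(t)+(s-t)Y(x(t))=x+sY(x).$$
For small $\rho$, the velocity $x'(0)=(I+s\nabla^2g)^{-1}Y$ is uniformly bounded and points inward on $\partial\Omega$. Also $\mathcal R\varphi(x(t))\ge\mathcal R\varphi(x)+Lt$. Every $p\in D^+\mathcal R\varphi(x)$ thus has $p\cdot x'(0)\ge L$. Fix $L$ so large that this forces $H(x,p)\ge1$.

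At points where $\mathcal R\varphi=\varphi$, supergradients of $\mathcal R\varphi$ are supergradients of $\varphi$. Therefore $\mu(\mathcal R\varphi)\ge\min(\mu(\varphi),1)$.

Let $\gamma=\min(\mu(w),1)$ and
$$w_0=\max\big(w,\ \mathcal R(w/\deg g)-M\big).$$
This lies in $\mathcal L_\kappa$, because the maps have degree at most $\deg g$. It is bounded below on $\Omega$. For large $M$, we have $w_0<\bar w$, and $w_0(x)>w(x)$ implies $\mathcal R(w/\deg g)(x)>w(x)/\deg g$ for $x\in\Omega$. Hence $\mu(w_0)\ge\gamma$.

Now take $w_1=\mathcal Rw_0$ with a smaller $\rho$, and glue. On $\Omega$, the function $w_1$ is continuous, $w\le w_1<\bar w$, and $\mu(w_1)\ge\gamma$. For the last assertion of the proposition, start from $w_1=w$ and omit all gluing.

*Step 2: the wall.* For a real skew-symmetric matrix $e$, let $\Theta_e$ be the time-one flow of the field $e\nabla g$. It preserves $g$, $\Omega$ and each $\Gamma_i$. Define, and glue,
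$$w_2(x)=\max_{|e|\le\rho}\big[w_1(\Theta_ex)-|e|^2/2\delta\big].$$
Here $\rho$ is small enough that $w_2<\bar w$ and
$$H(x,p)\le\gamma/2\ \Longrightarrow\ H\big(\Theta_ex,\,D\Theta_e(x)^{-T}p\big)<\gamma.\tag{3}$$
Then $\delta$ is taken small enough that all maximizers have $|e|\le\rho/2$. By (3), $\mu(w_2)\ge\gamma/2$.

We claim that, at interior points close enough to the wall,
$$H(x,p+t\nabla g(x))>\gamma/2\qquad\text{for all }p\in D^+w_2(x),\ t\ge0.\tag{4}$$

Suppose not, and take violating sequences $x_j,p_j,t_j$, with maximizers $e_j$. After passing to a subsequence,
$$x_j\to x\in\Gamma_1,\qquad e_j\to e,\qquad\hat p_j=p_j+t_j\nabla g(x_j)\to\hat p .$$
The vectors $\zeta_j=D\Theta_{e_j}(x_j)^{-T}\hat p_j$ converge to some $\zeta$, and (3) gives $H(\Theta_ex,\zeta)<\gamma$.

Let $c_j$ be the gradient curve of $g$ through $x_j$, parametrized so that $g(c_j(s))=s$. Put
$$s_j=g(x_j),\qquad\alpha_j=\hat p_j\cdot c_j'(s_j),\qquad\Phi_j(s,e')=\Theta_{e'}c_j(s).$$
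The $\Phi_j$ converge in $C^1$. For small $\rho$ their limit is a submersion at $(0,e)$, because the vectors $e'\nabla g$ span $\nabla g^\perp$. Moreover,
$$D\Phi_j(s_j,e_j)^T\zeta_j=(\alpha_j,\ e_j/\delta).\tag{5}$$
The first component is immediate. For the second, put $y_j=\Theta_{e_j}x_j$. Then $w_2(\Theta_{e'}^{-1}y_j)\ge w_1(y_j)-|e'|^2/2\delta$, with equality at $e_j$. So $Z^Tp_j=-e_j/\delta$, where
$$Z=\partial_{e'}(\Theta_{e'}^{-1}y_j)\big|_{e_j}=-D\Theta_{e_j}(x_j)^{-1}\partial_{e'}\Phi_j(s_j,e_j).$$
Since $Z^T\nabla g(x_j)=0$, we may replace $p_j$ by $\hat p_j$. This proves (5).

Now maximize
$$F_j(s,e')=w_1(\Phi_j(s,e'))-|e'|^2/2\delta-|e'-e_j|^2-\alpha_js$$
over $0\le s\le s_j$ and $|e'|\le\rho$, and call a maximizer $(\tilde s_j,\tilde e_j)$. We have
$$F_j(s,e')\le w_2(c_j(s))-\alpha_js-|e'-e_j|^2,\tag{6}$$
with equality at $(s_j,e_j)$. Since $w_2$ is continuous, $\alpha_j$ is bounded and $s_j\to0$, it follows that $(\tilde s_j,\tilde e_j)\to(0,e)$.

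If $\tilde s_j=s_j$, then $\tilde e_j=e_j$. In that case (6) and $p_j\cdot c_j'(s_j)=\alpha_j-t_j\le\alpha_j$ give
$$F_j(s,e')\le F_j(s_j,e_j)+o(s-s_j)\qquad\text{for }s>s_j .$$
So in every case $0$ is a supergradient of $F_j$ at the maximizer, relative to $\{s\ge0\}$.

Since $\Phi_j$ is a submersion with $g\circ\Phi_j=s$, there is a $\xi_j\in D^+w_1(\Phi_j(\tilde s_j,\tilde e_j))$ with
$$D\Phi_j(\tilde s_j,\tilde e_j)^T\xi_j=\big(\alpha_j,\ \tilde e_j/\delta+2(\tilde e_j-e_j)\big).$$
Comparison with (5) gives $\xi_j\to\zeta$. Then $\mu(w_1)\ge\gamma$ implies $H(\Theta_ex,\zeta)\ge\gamma$, a contradiction. This proves (4).

*Step 3: barrier and inward shift.* Let $w_3=w_2+\epsilon\log|g_1|$, which adds $\epsilon\deg g_1$ to the growth. The field $\nabla g_1/g_1$ is bounded away from the wall, and near the wall it differs from $\nabla g/g$ by a bounded field. By (4), for small $\epsilon$ all interior supergradients of $w_3$ satisfy $H\ge\gamma/4$. Also $w_3<\bar w$ on $\Omega$, and $w_3\ge w-\eta/2$ on $K$.

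Let $\ell=\epsilon\log|g_1+\nu|-M$. For small $\nu>0$, throughout $\Omega\cap\{g_1\le\nu\}$,
$$H(x,\nabla\ell)\ge1,\qquad(f+a\nabla\ell)\cdot\nabla g_1\ge1 .$$
Choose $M$ so that $\ell<\bar w$ on $\Omega$ and $\ell<w_3$ on $\Omega\cap\{g_1\ge\nu\}$. Then $w_4=\max(w_3,\ell)$ is continuous on $\Omega$ and equals $\ell$ near the wall. Its interior supergradients satisfy $H\ge\gamma/4$.

Finally, let $v(z)=w_4(z+\tau\nabla g(z))$, and glue. For small $\tau>0$, the map sends a neighborhood of $\Omega$ into $\operatorname{int}\Omega$ and is $C^1$-close to the identity. Thus $v$ is strict and obeys the required bounds. ∎

### D. The Small-Noise Limit

**Theorem 12.** *Under Assumption 6, the following hold for both the pointwise and the SOS hierarchy.*

1. *We have $0<\kappa_1<\infty$, and $\lambda\,d_{\min}(\lambda)\to\kappa_1$ as $\lambda\to0$.*

2. *If $\lambda\to0$ and $\lambda d\to\kappa$, then for $x\in\Omega\setminus\Gamma_1$ and $0<\kappa'<\kappa$,*
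$$V^\kappa(x)\le\liminf V_{\lambda,d}(x)\le\limsup V_{\lambda,d}(x)\le V^{\kappa'}(x).$$
*In particular, for each such $x$, $V_{\lambda,d}(x)\to V^\kappa(x)$ for all but countably many $\kappa$.*

3. *Let $V\in C(\Omega)$. There exist $\Psi_\lambda\in\mathcal F_{\lambda,d(\lambda)}$ with $\limsup\lambda d(\lambda)\le\kappa$ and $-\lambda\log\Psi_\lambda\to V$ locally uniformly on $\Omega\setminus\Gamma_1$ if and only if $-V$ extends to a member of $\mathcal W_\kappa$. In particular, convergence to $V_0$ is possible for $\kappa>\kappa_2$. It is impossible, even along a subsequence, for $\kappa<\kappa_2$.*

*Proof.* Since $H$ is convex in $p$ and $H(x,0)=-q$,
$$H(x,\theta p)\ge\theta H(x,p)+(\theta-1)q\qquad(\theta\ge1).\tag{7}$$
Thus $\mu(w)\ge0$ implies that $w^\eta=(1+\eta)w-\eta$ has positive margin for every $\eta>0$.

For $w\in\mathcal W_\alpha$, apply Propositions 11 and 10 to $w^\eta$ with $\bar w=0$. This gives certified polynomials for which $\lambda$ times the level exceeds $\alpha$ by as little as desired. Their cost bounds exceed $-w$ by as little as desired on a given compact subset of $\Omega\setminus\Gamma_1$. Hence $\limsup\lambda d_{\min}\le\kappa_1$, and the upper bound in 2 holds. If $w=-V$ is continuous on $\Omega$, take $\bar w=w$ and diagonalize. This gives sufficiency in 3.

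Conversely, any admissible polynomial can be scaled to have maximum $1$ on $\Omega$. Proposition 7 then gives $\liminf\lambda d_{\min}\ge\kappa_1$. For the lower bound in 2, apply Proposition 7 to near-minimizers along a sequence realizing a finite lower limit, and use $\limsup w_k(x)\le w(x)$. For necessity in 3, the limit $w$ equals $-V$ on $\operatorname{int}\Omega$ outside a pluripolar set, and hence on all of $\Omega$ by (P1).

Applying the last assertions of Propositions 11 and 10 to $-2V_0-1$ shows that $\lambda d_{\min}$ stays bounded. Hence $\kappa_1<\infty$. If $\kappa_1=0$, Proposition 7 would produce a member of $\mathcal W_0$. But members of $\mathcal L_0$ are constant, and constants have negative margin. ∎

## V. EXAMPLES

The constants are computed with a classical construction from weighted potential theory [8]. For $Q\in C^{1,1/2}[b,c]$, put
$$\Lambda_Q(x)=\frac1\pi\,\mathrm{p.v.}\!\int_b^c\frac{Q'(t)\sqrt{(t-b)(c-t)}}{t-x}\,dt,\qquad b\le x\le c .$$
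For $Q(t)=t$, this equals $\frac{b+c}2-x$.

**Proposition 13.** *If $\kappa\ge\max\Lambda_Q$, then $-Q$ extends to a member of $\mathcal L_\kappa$ on $\mathbb C$. If $w\in\mathcal L_\kappa$ and $w+Q$ attains its maximum over $[b,c]$ at $x$, then $\kappa\ge\Lambda_Q(x)$.*

*Proof.* Let $J(\zeta)=\frac{b+c}2+\frac{c-b}4(\zeta+\zeta^{-1})$. Let $\tilde Q$ be the bounded harmonic extension of $Q\circ J$ to $|\zeta|>1$. Put $Y=\kappa\log|\zeta|-\tilde Q$ there, and extend by $Y(1/\zeta)=Y(\zeta)$.

The function $Y$ is $C^1$ up to the unit circle from each side. By the conjugate function formula, its exterior normal derivative is $\kappa-\Lambda_Q\circ J$. If this is nonnegative, $Y$ is subharmonic and descends through $J$ to the required extension.

For the second statement, normalize the maximum to be $0$. The maximum principle gives $w\circ J\le Y$, with equality at a point $\zeta$ over $x$. So $Y$ satisfies the sub-mean inequality at $\zeta$. Its mean over a circle of radius $\epsilon$ about $\zeta$ is
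$$Y(\zeta)+\tfrac2\pi(\kappa-\Lambda_Q(x))\epsilon+o(\epsilon),$$
which forces $\kappa\ge\Lambda_Q(x)$. ∎

Let $U$ be a quadratic polynomial. Composing with the extension of $-t$ gives a member of $\mathcal L_{c-b}$ that equals $-U$ at all real points where $b\le U\le c$. Taking maxima shows that $\kappa_2<\infty$ whenever $V_0$ is the minimum of a compact family of quadratics, that is, whenever it is uniformly semiconcave.

### A. Scalar Systems

Let $\Omega=[0,1]$, $g_0=x$ and $g_1=1-x$. Suppose $a>0$ on $[0,1]$ and $q>0$ on $(0,1]$, allowing $q(0)=0$. Then
$$V_0(x)=\int_0^xh,\qquad h=\frac{f+\sqrt{f^2+2aq}}a .$$

On this interval the constraints of [3] are
$$\mathcal A_\lambda\Psi\ge0,\qquad\Psi'\le0,\qquad\Psi(0)=1,\qquad0\le\Psi(1)\le e^{-\phi/\lambda},$$
where $\phi>0$ is the exit penalty. If $\Psi$ satisfies them, then $\Psi-\Psi(1)$ is admissible.

Conversely, if $\Psi$ is admissible, then $e^{\int2f/(\lambda a)}\Psi'$ is nondecreasing and $\Psi'(1)\le0$. So $\Psi'\le0$, and $\Psi/\Psi(0)$ satisfies the constraints above. The two pointwise programs are therefore feasible at the same degrees, for every $\phi$.

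Define the Mhaskar-Rakhmanov-Saff type integral [8]
$$I(b)=\frac1\pi\int_b^1h(t)\sqrt{\frac{1-t}{t-b}}\,dt .$$

**Theorem 14.** *The conclusions of Theorem 12 hold in this scalar setting, with*
$$\kappa_2=\max_{0\le x\le1}\frac1\pi\,\mathrm{p.v.}\!\int_0^1\frac{h(t)\sqrt{t(1-t)}}{t-x}\,dt,\qquad\kappa_1\ge\max_{0\le b\le1}I(b).$$
*The inequality is an equality if $I$ is unimodal, and in particular if $h$ is log-concave.*

*Proof.* We first show that $\mu(w)\ge0$ exactly when $w+V_0$ is nonincreasing. If it is nonincreasing, every supergradient of $w$ on $(0,1]$ is at most $-h$, and there $H\ge0$.

Otherwise, for some $0<\theta<1$ and $x<y$, the function $w+\theta V_0$ is larger at $y$ than at $x$. Its maximum over $[x,1]$ is attained at some $z>x$. Then $-\theta h(z)\in D^+w(z)$, while $H(z,-\theta h(z))<0$.

In the proof of Theorem 12, positivity of $q$ on all of $\Omega$ was needed to create a margin. Here use $w^\eta=w-\eta(1+x)$ instead. By Proposition 13 this adds $\eta/2$ to the growth, and its margin is at least $\eta^2\min a/2$. With $-V_0-1-x$ in place of $-2V_0-1$, the rest of that proof is unchanged.

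Since $h$ is $\frac12$-Hölder, Proposition 13 gives the formula for $\kappa_2$. If $w\in\mathcal W_\kappa$, then $w+V_0$ is maximal over $[b,1]$ at $b$. The same proposition gives $\kappa\ge I(b)$.

For the converse we superpose Green functions, following Buyarov and Rakhmanov [15]. Let $\mathcal G_b\in\mathcal L_1$ be the Green function of $\mathbb C\setminus[b,1]$ with pole at infinity. It vanishes on $[b,1]$, and for $x<b$,
$$\mathcal G_b(x)=2\operatorname{arsinh}\sqrt{\frac{b-x}{1-b}},\qquad\partial_b\mathcal G_b(x)=\frac1{1-b}\sqrt{\frac{1-x}{b-x}} .$$
Fubini's theorem and the identity
$$\int_x^t\frac{db}{(1-b)\sqrt{(b-x)(t-b)}}=\frac\pi{\sqrt{(1-x)(1-t)}}$$
give $\int_x^1I(b)\,\partial_b\mathcal G_b(x)\,db=V_0(1)-V_0(x)$.

Suppose $I$ is unimodal with maximum at $b_*$, and put
$$w=\int_{b_*}^1\mathcal G_b\,d(-I)(b).$$
Since $I(b)=O(1-b)$, this converges and belongs to $\mathcal L_{I(b_*)}$. Integration by parts gives, on $[0,1]$,
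$$w+V_0=V_0(1)+\int_0^{b_*}\mathcal G_b\,dI(b).$$
The right side is nonincreasing, so $w-w(0)\in\mathcal W_{I(b_*)}$.

Finally, up to reflection, $\pi I$ is the convolution of $h(t)\sqrt{1-t}\,\mathbf 1_{[0,1]}$ with $s^{-1/2}\mathbf 1_{(0,1]}$. The convolution of a log-concave density with a unimodal density is unimodal [16]. ∎

**Corollary 15.** *If $f$ is linear, $a>0$ is constant and $q$ is a positive multiple of $x^2$, then*
$$\kappa_1=\tfrac13V_0(1),\qquad\kappa_2=\tfrac38V_0(1).$$

*Proof.* Here $h(t)=2V_0(1)t$. Thus $I(b)=\frac14V_0(1)(1-b)(1+3b)$ and $\Lambda_{V_0}(x)=V_0(1)(\frac14+x-2x^2)$. Their maxima occur at $b=\frac13$ and $x=\frac14$. ∎

Even this problem therefore has a range of degrees, of width proportional to $1/\lambda$, in which certificates exist but their cost bounds cannot approach $V_0$.

The right half of the example in [3] has $f=xr(x)$ with $r=3+5x-x^2$, together with $a=1$ and $q=x^2$. The function $\log h=\log x+\operatorname{arsinh}(r/\sqrt2)+\text{const}$ is concave, so both formulas apply. A rough numerical evaluation gives $\kappa_1\approx1.9$ and $\kappa_2\approx2.2$. These asymptotic values do not account for the infeasibility below degree 12 reported in [3] at $\lambda=1$. On this half of the domain, $(1-x)^4$ already satisfies the pointwise constraints.

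### B. Quadratic Value Functions in Any Dimension

The next result allows $a$ to be singular. It includes every stabilizable linear system with positive definite quadratic state cost, with $U$ the Riccati form.

**Theorem 16.** *Let $U$ be a positive definite quadratic form with $H(x,-\nabla U)=0$. Let $g_0=U-c_0$ and $g_1=c_1-U$, where $0<c_0<c_1$, and suppose $q>0$ on $\Omega$. Then $V_0=U-c_0$ and*
$$\lambda\,d_{\min}(\lambda)\to c_1-c_0=\max_\Omega V_0 .$$
*Moreover, there are polynomials certified at level $(c_1-c_0+o(1))/\lambda$ whose cost bounds converge to $V_0$ locally uniformly on $\Omega\setminus\Gamma_1$.*

*Proof.* The identity $V_0=U-c_0$ follows from the standard verification argument.

Let $w\in\mathcal W_\kappa$ and $0<\theta<1$. By convexity, $H(x,-\theta\nabla U)<0$. Hence $w+\theta U$ attains its maximum over $\Omega$ at a point $x_0\in\Gamma_0$.

The even subharmonic function $t\mapsto\max(w(tx_0),w(-tx_0))$ equals $\chi(c_0t^2)$ for some $\chi\in\mathcal L_{\kappa/2}$. The function $\chi(s)+\theta s$ is maximal over $[c_0,c_1]$ at $c_0$. Proposition 13 gives $\kappa\ge\theta(c_1-c_0)$. Letting $\theta\to1$ and using Proposition 7, we obtain $\liminf\lambda d_{\min}\ge c_1-c_0$.

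Now take $\theta>1$ and $v=-\theta(U-c_0)-\eta$. Near $\Omega$, this agrees with a member of $\mathcal L_\kappa$ for every $\kappa>\theta(c_1-c_0)$. By (7), $H(x,\nabla v)>0$. Also
$$(f+a\nabla v)\cdot\nabla g_1=q+(\theta-\tfrac12)\nabla U^Ta\nabla U>0 .$$
So $v$ is strict. Apply Proposition 10, and diagonalize as $\theta\to1$ and $\eta\to0$. Neither Proposition 7 nor Proposition 10 requires $a\succ0$. ∎

## VI. CONCLUSION

For the problems considered here, the convexity gained from the logarithmic transformation requires a degree proportional to $1/\lambda$. The sharp constants are determined by plurisubharmonic extension of deterministic supersolutions, and they are the same for pointwise inequalities and for SOS certificates.

Two restrictions remain. The general limit theorem assumes nondegenerate noise, and underactuated systems are covered only in the quadratic case. Also, the lower bounds concern feasibility and guaranteed cost. They do not determine the actual cost of a feedback whose guarantee is loose, or which feasible point the uniform-error objective of [3] selects.
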